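# Individualized Treatment Rules for Bivariate Survival Outcomes without the Copula: Exact Minimax Risk via Stochastic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment rules that maximize a joint survival probability are built from two marginal survival models and a copula link. This paper asks how much is lost if the link is never estimated. When $K+1$ treatments share an unknown stochastically increasing link, we compute for every $K$ the smallest relative risk, against an oracle, that a stochastic policy can guarantee from the margins alone. It increases from $(1+\sqrt2)/2\approx1.2071$ to the limit $1/\{2(1-k_*)^2\}\approx1.2109$, where $k_*$ is the smaller root of $e^k=4k$. For deterministic rules, the exact relative risk is $\sqrt2$ and the exact regret is $1/8$. Stochastic policies reduce the regret to $1/16$ for two treatments and to less than $0.0684$ for any number.

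## 1 Introduction

When a patient faces two adverse events, a natural goal for an individualized treatment rule (ITR) is to maximize the probability of avoiding both up to fixed times. Ren, Cui and Su (2026) learn such rules for multiple treatments. They fit accelerated failure time (AFT) margins, select and fit a copula link, and train a stochastic policy whose most probable treatment is then recommended.

The link is the most demanding part of this construction. Fitting it requires paired event times, a model for joint censoring, and a choice of copula family. This raises a question: *how much is the link worth for the decision?* We answer it by comparing the best rule that knows only the margins with an oracle that also knows the link. Stochastic policies, which mainly ease computation in Ren et al., turn out to remove about half of the worst-case loss.

Our contributions are the following.

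- **Least Favourable Links:** For each patient, the worst case over a nonparametric class of links is attained at one of at most $K+1$ explicit copulas. The minimax policy solves a small linear program.
- **Exact Relative Risk:** We determine the minimax relative risk of stochastic policies for every number of treatments. It is strictly increasing in $K$, yet always below $1.2109$.
- **Optimal Deterministic Rules:** Two closed-form rules attain the exact constants $\sqrt2$ and $1/8$. Knowing that the link is Clayton, Gumbel, Frank or Gaussian would not improve them.
- **Regret Guarantees:** The minimax regret of stochastic policies is found exactly for two treatments and to within $0.005$ for every $K$.

## 2 Related work

**Treatment Rules and Composite Endpoints**

Jiang et al. (2017) maximize a single survival probability. Ren et al. (2026) treat two event times, using the copula models of Marra and Radice (2020). Bofill Roig and Gómez Melis (2019) observe that the correlation between the components of a composite endpoint is often unreported. They size two-arm trials under a correlation that is unknown but common to both arms.

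We make an analogous assumption on the link and study treatment choice.

**Decisions under Partial Identification**

Manski (2007) showed that minimax regret can require fractional treatment assignment, and Stoye (2007) treated many treatments with interval-identified values. Agrawal et al. (2012) bound the price of ignoring correlation in stochastic optimization, with the distributionally robust decision as the benchmark.

The interval approach is the closest existing one. In our problem its best guarantees are relative risk $2-1/(K+1)$ and regret $K/\{4(K+1)\}$ (Proposition 5.5). Using the common link lowers their limits from $2$ and $1/4$ to less than $1.2109$ and $0.0684$.

**Extremal Problems for Copulas and Norms**

Klement and Mesiar (2006) and Nelsen (2007) proved the sharp bound $|L(s,t)-L(t,s)|\le1/3$ for every copula $L$. Durante and Papini (2009) found the sharp asymmetry bound for the class used here. Bounding a copula from its value at one point is a classical idea (Nelsen, 2006, Section 3.2), on which Theorem 5.1 builds. For rare events our problem becomes a randomized, planar form of all-norm approximation (Azar et al., 2004), and the lower bound $\sqrt2$ is the familiar conflict between the $\ell_1$ and $\ell_\infty$ norms.

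Asymmetry bounds compare two mirror-image points, whereas we compare a lottery with arbitrarily many points. The main new step is an identity that turns this game into an energy minimization over piecewise linear functions.

## 3 Preliminary

### 3.1 Model and assumption

Let $\mathcal A=\{0,\dots,K\}$, $K\ge1$, be the treatments, $X$ the covariates, and $(T_1(a),T_2(a))$ the potential event times. Fix target times $(t_1^*,t_2^*)$ and define the marginal event probabilities
$$u_a=P(T_1(a)\le t_1^*\mid X=x),\qquad v_a=P(T_2(a)\le t_2^*\mid X=x).$$
We assume $z_a=(u_a,v_a)\in(0,1)^2$ and call $\mathbf z=(z_0,\dots,z_K)$ the patient's *menu*. If the marginal survival functions are joined by the copula $L$, the risk of at least one event is
$$R_L(u,v)=1-L(1-u,1-v).$$
This function is nondecreasing and 1-Lipschitz in each argument, and $R_L(u,v)\ge\max(u,v)$.

**Assumption 3.1.** For each $x$:

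(i) Common link: all treatments have the same link $L$, which may depend on $x$.

(ii) Positive dependence: $L$ belongs to the class $\mathcal L$ of copulas that are concave in each argument.

Condition (ii) says that each coordinate is stochastically increasing in the other. It holds for the positively dependent Clayton, Gumbel, Frank and Gaussian copulas (Joe, 2014). Each of these families has independence $\Pi(s,t)=st$ and comonotonicity $M(s,t)=\min(s,t)$ as limits. Ren et al. allow the copula parameter to vary with treatment, so (i) is a restriction of their model. Section 5.3 shows what happens without it.

### 3.2 Minimax individualized treatment rule

A stochastic policy gives the patient a probability vector $p$ on $\mathcal A$. Its worst-case relative risk and regret are
$$\mathrm{RR}(p;\mathbf z)=\sup_{L\in\mathcal L}\frac{\sum_ap_aR_L(z_a)}{\min_bR_L(z_b)},\qquad 
\mathrm{Reg}(p;\mathbf z)=\sup_{L\in\mathcal L}\Big\{\sum_ap_aR_L(z_a)-\min_bR_L(z_b)\Big\}.$$
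The regret is the loss in joint survival probability. The price of not knowing the link is measured by
$$\rho_K=\sup_{\mathbf z}\min_p\mathrm{RR}(p;\mathbf z),\qquad r_K=\sup_{\mathbf z}\min_p\mathrm{Reg}(p;\mathbf z).$$
We write $\rho_K^{\rm det}$ and $r_K^{\rm det}$ when $p$ must be a point mass. All four quantities are nondecreasing in $K$, since a treatment can be duplicated.

## 4 Estimation procedure

A treatment is *dominated* if another has both event probabilities no larger and one strictly smaller. Let $\mathcal U$ be the set of undominated treatments. By monotonicity of $R_L$, both the policy and the oracle may be restricted to $\mathcal U$.

For nonzero $w\in[0,\infty)^2$ and $y\in[0,\infty)^2$, put
$$\tau(w)=\frac{\min w}{\max w},\qquad \ell_w(y)=y_1+y_2-\frac{\min(w_2y_1,\,w_1y_2)}{\max w}.$$
For each treatment, put
$$m_a=\max(u_a,v_a),\qquad w_a=\big(u_a(1-v_a),\ v_a(1-u_a)\big),\qquad D_a=\min w_a.$$
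Then $m_a=u_av_a+\max w_a$ and $R_\Pi(z_a)=m_a+D_a$.

### 4.1 Deterministic rules

We use one rule for each criterion:
$$a^{\rm RR}\in\operatorname*{argmin}_{a\in\mathcal U}\,(u_a^2+v_a^2),\qquad 
a^{\rm Reg}\in\operatorname*{argmin}_{a\in\mathcal U}\,\{m_a+\tau(w_a)/8\}.\tag{1}$$

### 4.2 Minimax decision distributions

For $a,b\in\mathcal U$, let $Q_{ba}=u_av_a+\ell_{w_b}(w_a)$. This will be the risk of $a$ under the link most favourable to $b$. Over probability vectors on $\mathcal U$, solve
$$p^{\rm RR}\in\operatorname*{argmin}_p\max_{b\in\mathcal U}\frac{\sum_ap_aQ_{ba}}{m_b},\qquad 
p^{\rm Reg}\in\operatorname*{argmin}_p\max_{b\in\mathcal U}\Big\{\sum_ap_aQ_{ba}-m_b\Big\}.\tag{2}$$
Both problems are linear programs.

### 4.3 Algorithm

**Algorithm 1 (Link-free ITR).**

1. Fit a marginal survival model for each endpoint and treatment.
2. For a patient with covariates $x$, compute the estimated menu $\hat{\mathbf z}(x)$, with entries in $(0,1)^2$.
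3. Delete the dominated treatments.
4. Return a policy from (2), or a treatment from (1) if randomization is not allowed.

**Remark 4.1 (Data requirements).** No assumption on the joint law of the two censoring times is needed. The endpoints may even come from separate trials in the same population.

## 5 Theoretical properties

We first solve the problem for a fixed menu and then take the worst case over menus. Proofs are in the Appendix.

### 5.1 Relative risk of the stochastic policy

**Theorem 5.1 (Least Favourable Links).** *For each $b\in\mathcal U$ there is $L_b\in\mathcal L$ with $R_{L_b}(z_a)=Q_{ba}$ for all $a\in\mathcal U$. For every $p$ supported on $\mathcal U$,*
$$\mathrm{RR}(p;\mathbf z)=\max_{b\in\mathcal U}\frac{\sum_ap_aQ_{ba}}{m_b},\qquad 
\mathrm{Reg}(p;\mathbf z)=\max_{b\in\mathcal U}\Big\{\sum_ap_aQ_{ba}-m_b\Big\}.$$
*Hence the policies (2) are minimax for every menu.*

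To state the main result, let $j_1=\lfloor(K+1)/2\rfloor$, $j_2=\lceil(K+1)/2\rceil$, and
$$E_j(k)=\Big(2j\sinh\frac{k}{2j}\Big)^2,\qquad F_K(k)=2-e^k+E_{j_1}(k)+E_{j_2}(k).$$

**Theorem 5.2 (Exact Minimax Relative Risk).** *For every $K\ge1$,*
$$\rho_K=\Big\{\min_{0\le k\le1/2}F_K(k)\Big\}^{-1}.$$
*The sequence increases strictly from $\rho_1=(1+\sqrt2)/2$ to the limit $1/\{2(1-k_*)^2\}$, where $k_*\approx0.3574$ is the smaller root of $e^k=4k$.*

| Number of treatments | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| Minimax relative risk | 1.2071 | 1.2085 | 1.2099 | 1.2109 |

Thus the margins alone suffice to keep every patient's risk within 21.1% of the oracle's, however many treatments there are. The constant is approached by rare events with Marshall–Olkin links.

### 5.2 Deterministic rules and regret

**Theorem 5.3 (Deterministic Rules).** *For every $K\ge1$, $\rho_K^{\rm det}=\sqrt2$ and $r_K^{\rm det}=1/8$. The rules (1) attain these bounds.*

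**Theorem 5.4 (Regret of Stochastic Policies).** *We have $r_1=1/16$, $r_2\ge41/640$, and $r_K\ge21/320>0.0656$ for $K\ge3$. For every $K$,*
$$r_K\le\frac1{16\sqrt2-8}<0.0684.$$

The lower bounds $\sqrt2$, $1/8$, $(1+\sqrt2)/2$ and $1/16$ use only the links $\Pi$ and $M$ (Appendix A.1). They therefore persist if the link is known to lie in one of the four families of Section 3.1, with unknown parameter. Such knowledge lowers $\rho_K$ by less than $0.004$.

### 5.3 Role of the assumptions and estimated margins

**Proposition 5.5 (Dropping an Assumption).**

(i) *If each treatment may have its own link in $\mathcal L$, the constants $\rho_K,\ r_K,\ \rho_K^{\rm det},\ r_K^{\rm det}$ become $2-\frac1{K+1},\ \frac K{4(K+1)},\ 2,\ \frac14$.*

(ii) *If the common link may be any copula, $r_K^{\rm det}$ becomes $1/3$. It is attained by maximizing $(1-u_a)(1-v_a)$, that is, by working independence.*

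Part (i) is a calculation in the Manski–Stoye framework, included for comparison. Part (ii) extends the Klement–Mesiar–Nelsen bound from mirror-image points to any two points with the same product.

Let $V(d)$ be the population joint survival probability under a policy $d$, and let $V^*$ be its maximum.

**Corollary 5.6 (Value of the Learned Policy).** *Suppose that, for each $x$, the true links of all treatments lie within $\delta$ of one member of $\mathcal L$ in the supremum norm. Put $\varepsilon=\delta+E_X\max_a\|\hat z_a(X)-z_a(X)\|_1$. The stochastic policies of Algorithm 1 satisfy*
$$1-V(\hat d^{\rm RR})\le\rho_K(1-V^*)+(1+\rho_K)\varepsilon,\qquad V^*-V(\hat d^{\rm Reg})\le r_K+2\varepsilon.$$
*Conversely, suppose that the law of the data does not depend on the link, as when each subject is followed for one endpoint only. Then no procedure, at any sample size, guarantees expected relative risk below $\rho_K$ or expected regret below $r_K$ uniformly under Assumption 3.1. This holds even for log-normal AFT margins.*

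## 6 Conclusion and limitations

**Conclusion** A common, positively dependent link has a bounded value for treatment choice. On the relative risk scale, this value is known exactly and hardly depends on the number of treatments. Much larger losses are possible when treatment changes the dependence, so that is where joint modelling can contribute most.

**Limitation** We have not determined $r_K$ exactly for $K\ge2$. The constants are worst cases over menus, and (2) often gives a smaller bound for a particular patient. The guarantees for stochastic policies average over the random assignment. Only two endpoints are treated.

## A Appendix

### A.1 Two worked examples

**Example 1.** Let $z_0=(\epsilon,\epsilon)$ and $z_1=(\sqrt2\epsilon,\epsilon^2)$. As $\epsilon\to0$, the risks divided by $\epsilon$ tend to $(1,\sqrt2)$ under $M$ and to $(2,\sqrt2)$ under $\Pi$. In the limit, each treatment loses a factor $\sqrt2$ under one of these links. Every policy loses a factor of at least $(1+\sqrt2)/2$.

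**Example 2.** Let $z_0=(\frac12,\frac12)$, $z_1=(\frac58,\epsilon)$, $z_2=(\frac7{12},\frac14)$ and $z_3=(\frac14,\frac7{12})$. None is dominated, and as $\epsilon\to0$,
$$(Q_{ba})\to\begin{pmatrix}1/2&5/8&7/12&7/12\\3/4&5/8&11/16&11/16\\29/42&5/8&7/12&167/252\\29/42&5/8&167/252&7/12\end{pmatrix}.$$
The diagonal entries are the $m_b$. The first two rows are also the limiting risks under $M$ and $\Pi$. With only treatments 0 and 1, either deterministic choice therefore has limiting regret $1/8$.

Weight the rows of the leading $2\times2$, $3\times3$ and $4\times4$ blocks by
$$q=(1,1)/2,\qquad q=(75,64,21)/160,\qquad q=(70,48,21,21)/160.$$
In each case every column averages to $5/8$. The differences $5/8-\sum_bq_bm_b$ are $1/16$, $41/640$ and $21/320$.

### A.2 Proofs

**Proof of Theorem 5.1**

Define
$$\eta_b(u,v)=\min\Big\{\frac u{u_b},\frac{1-u}{1-u_b}\Big\}\min\Big\{\frac v{v_b},\frac{1-v}{1-v_b}\Big\}\in[0,1].$$
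If $H\ge0$ on $[0,1]^2$ is concave in each argument, the chord inequality in each variable gives $H\ge H(z_b)\eta_b$. This applies to $R_\Pi$. For $L\in\mathcal L$ it also applies to $R_\Pi-R_L$, which is concave in each argument and vanishes on the boundary. Hence
$$R_L(z)\le c_b(z)+\eta_b(z)R_L(z_b),\qquad c_b:=R_\Pi-R_\Pi(z_b)\eta_b\ge0.\tag{3}$$

Let $L_b(s,t)=st+D_b\eta_b(1-s,1-t)$. It has the boundary values of a copula and is concave in each argument. Its density is constant on four rectangles. On two of them it exceeds 1, and on the others it equals $1-D_b/w_{b,1}$ and $1-D_b/w_{b,2}$, which are nonnegative. So $L_b\in\mathcal L$. Moreover, $R_{L_b}=R_\Pi-D_b\eta_b$ gives equality in (3), and $R_{L_b}(z_b)=m_b$.

For $a,b\in\mathcal U$ we have $(u_a-u_b)(v_a-v_b)\le0$, so $\eta_b(z_a)=\min(w_{a,1}/w_{b,1},\,w_{a,2}/w_{b,2})$. Since $R_\Pi(z_a)=u_av_a+w_{a,1}+w_{a,2}$, it follows that $R_{L_b}(z_a)=Q_{ba}$.

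Now $R_L(z_b)\ge m_b$, $c_b\ge0$ and $\eta_b\le1$. Therefore (3) gives
$$\frac{R_L(z_a)}{R_L(z_b)}\le\frac{Q_{ba}}{m_b},\qquad R_L(z_a)-R_L(z_b)\le Q_{ba}-m_b.$$
Taking $b$ to be the oracle's treatment proves "$\le$" in both formulas. The links $L_b$ prove "$\ge$". ∎

We record two consequences. The first follows from the minimax theorem for matrix games, with $q$ ranging over probability vectors on $\mathcal U$:
$$\min_p\mathrm{RR}=\max_q\frac{\min_{a\in\mathcal U}\sum_bq_bQ_{ba}}{\sum_bq_bm_b},\qquad
\min_p\mathrm{Reg}=\max_q\Big\{\min_{a\in\mathcal U}\sum_bq_bQ_{ba}-\sum_bq_bm_b\Big\}.\tag{4}$$
In the first formula, the opponent's weights have been divided by $m_b$ and renormalized.

The second is
$$Q_{ba}\le\ell_{z_b}(z_a),\qquad a,b\in\mathcal U.\tag{5}$$
By symmetry assume $u_a\le u_b$ and $v_a\ge v_b$. The function $R_{L_b}$ is 1-Lipschitz in $v$ and convex in $u$, with $R_{L_b}(0,v_b)=v_b$. Thus
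$$Q_{ba}\le v_a-v_b+R_{L_b}(u_a,v_b)\le v_a+\frac{u_a}{u_b}(m_b-v_b)=\ell_{z_b}(z_a).$$

**An energy identity**

Let $\mathbb D=\{y\in[0,1]^2:\max y=1\}$ be the set of directions. For $s,t\in[0,1]$,
$$\ell_{(1,s)}(1,t)=1+(t-s)^+,\qquad \ell_{(s,1)}(1,t)=1+(1-s)t,\tag{6}$$
and symmetrically at $(t,1)$. For a finitely supported probability $q$ on $\mathbb D$, define
$$N(y)=\int\ell_w(y)\,q(dw),\qquad N_1(t)=N(1,t),\qquad N_2(t)=N(t,1),\qquad \nu=N(1,1)\in[1,2].$$
Each $N_i$ is nondecreasing, convex and piecewise linear, with $N_i(0)=1$ and $N_i(1)=\nu$. At $t\in(0,1)$, the slope of $N_1$ jumps by $q\{(1,t)\}$ and the slope of $N_2$ by $q\{(t,1)\}$. The masses $q_{\rm ax}=q\{(1,0),(0,1)\}$ and $q_{\rm dg}=q\{(1,1)\}$ satisfy
$$q_{\rm ax}=N_1'(0)+N_2'(0)+1-\nu,\qquad q_{\rm dg}=\nu-N_1'(1)-N_2'(1),\tag{7}$$
with one-sided derivatives. These facts follow from (6) for point masses, and in general by linearity.

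Let $g$ be a function on $\mathbb D$ such that $g_1(t)=g(1,t)$ and $g_2(t)=g(t,1)$ are absolutely continuous and vanish at 0. Then $\int g\,dq=g(1,1)q_{\rm dg}+\sum_i\int_{(0,1)}g_i\,dN_i'$. Integration by parts and (7) give
$$\int g\,dq=\nu\,g(1,1)-\sum_{i=1}^2\int_0^1g_i'N_i'\,dt.\tag{8}$$
Taking $g=1-1/N$ yields
$$I(q):=\int\frac{dq}{N}=2-\nu+\sum_{i=1}^2\int_0^1\Big(\frac{N_i'}{N_i}\Big)^2dt.\tag{9}$$

The next lemma bounds the integrals in (9) by counting only some of the linear pieces. This refinement gives the exact dependence on $K$.

**Lemma A.1.** *Let $P$ be continuous, nondecreasing and piecewise linear on $[0,1]$, with $P(0)=1$ and $P(1)=e^k>1$. Put $f=P'/P$. Call a linear piece* active *if $f$ takes a value in $(1-e^{-k},\,e^k-1)$ on it.*

(i) *If at most $j$ pieces are active, where $j\ge1$, then $\int f^2\ge E_j(k)$.*

(ii) *If no piece is active, then $\int f^2\ge2E_1(k)-k^2$.*

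*Proof.* On a piece of length $h$ over which $\log P$ increases by $\kappa$, direct integration gives
$$\int f^2=4\sinh^2(\kappa/2)/h.\tag{10}$$

(i) Put $\theta=k/(2j)$, $B=2j\sinh\theta$ and $c=\cosh\theta$. By (10), the arithmetic–geometric mean inequality and convexity of $\sinh$ on $[0,\infty)$, every piece satisfies
$$\int(f^2+B^2)\ge4B\sinh(\kappa/2)\ge2Bc\kappa-4B(c\theta-\sinh\theta).$$
Next, $Be^{-\theta}=j(1-e^{-k/j})\ge1-e^{-k}$ and $Be^{\theta}=j(e^{k/j}-1)\le e^k-1$. On an inactive piece, therefore, $(f-Be^{-\theta})(f-Be^\theta)\ge0$. This gives the stronger bound $\int(f^2+B^2)\ge2Bc\kappa$.

Summing over all pieces and using $c\theta\ge\sinh\theta$, we obtain
$$\int_0^1f^2+B^2\ge2Bck-4jB(c\theta-\sinh\theta)=2B^2.$$
Since $B^2=E_j(k)$, this proves (i).

(ii) Integrating $(f-1+e^{-k})(f-e^k+1)\ge0$ gives $\int f^2\ge2k\sinh k-E_1(k)$. The claim follows from
$$2k\sinh k+k^2-3E_1(k)=\sum_{i\ge2}\frac{(4i-6)k^{2i}}{(2i)!}\ge0.\qquad∎$$

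**Lemma A.2.** *The minimum of $I(q)$ over probabilities with at most $K+1$ atoms is $F_K^*:=\min_{[0,1/2]}F_K$.*

*Proof.* The expansion $E_j(k)=\sum_{i\ge1}2k^{2i}j^{2-2i}/(2i)!$ shows that, for $k>0$, $E_j(k)$ is strictly decreasing and convex in $j$, with limit $k^2$. Since $F_1(k)=e^k+2e^{-k}-2$, we have $F_K^*\le F_1^*=2\sqrt2-2<0.8285$.

*Lower bound.* Put $k=\log\nu$. By Cauchy–Schwarz, each integral in (9) is at least $k^2$. The function $2-\nu+2\log^2\nu$ is increasing on $[3/2,2]$ and exceeds $0.8287$ at $3/2$. This settles the case $\nu\ge3/2$. If $\nu=1$, then $I(q)=1$. So assume $1<\nu<3/2$, which gives $0<k<1/2$.

Let $\chi\in\{0,1,2\}$ be the number of zeros among $q_{\rm ax}$ and $q_{\rm dg}$. There are at most $K-1+\chi$ atoms with $0<t<1$. Hence $N_1$ and $N_2$ together have at most $K+1+\chi$ maximal linear pieces. Each zero forces an inactive piece:

- If $q_{\rm ax}=0$, then (7) gives $N_i'(0)\le(\nu-1)/2\le1-e^{-k}$ for some $i$. So $N_i'/N_i\le1-e^{-k}$ on the first piece of $N_i$.
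- If $q_{\rm dg}=0$, then (7) gives $N_i'(1)/\nu\ge1/2\ge e^k-1$ for some $i$. So $N_i'/N_i\ge e^k-1$ on the last piece of $N_i$.

These two pieces are distinct because $1-e^{-k}<e^k-1$. The numbers $n_1,n_2$ of active pieces thus satisfy $n_1+n_2\le K+1$.

If both are positive, Lemma A.1(i) bounds the sum in (9) below by $E_{n_1}+E_{n_2}\ge E_{j_1}+E_{j_2}$. If one is zero, Lemma A.1(ii) and Cauchy–Schwarz bound it below by $2E_1\ge E_{j_1}+E_{j_2}$. In both cases $I(q)\ge F_K(k)$.

*Attainment.* Fix $k\in(0,1/2]$ and $\nu=e^k$. Let $P_i$ interpolate $e^{kt}$ linearly at $0,1/j_i,\dots,1$. Define masses at the interior nodes by the slope jumps of $P_1$ and $P_2$. Define masses at $(1,0)$ and $(1,1)$ by (7), with $P_i$ in place of $N_i$.

The interior masses are positive. Since $P_i'(0)\ge k$ and $P_i'(1)\le k\nu$,
$$q_{\rm ax}\ge2k+1-e^k\ge0,\qquad q_{\rm dg}\ge\nu(1-2k)\ge0.$$
The masses sum to 1 and lie on $j_1+j_2=K+1$ directions.

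For this $q$, the functions $N_1$ and $P_1$ have the same value at 0 and the same slope jumps. Also, by (6),
$$N_1'(1)=1-q_{\rm dg}-\int_{(0,1)}t\,dP_2'=1-q_{\rm dg}-P_2'(1)+\nu-1=P_1'(1).$$
Hence $N_1=P_1$, and likewise $N_2=P_2$. Now (9) and (10) give $I(q)=F_K(k)$. The minimizer of $F_K$ is positive because $F_K(0)=1$. ∎

**Proof of Theorem 5.2**

*Upper bound.* Given $q$ in (4), place mass $q_b$ at the direction $z_b/m_b$, and let $\mu=\min_{a\in\mathcal U}N(z_a)$. By (5), the numerator in (4) is at most $\mu$. By homogeneity, $m_bN(z_b/m_b)\ge\mu$, so the denominator is at least $\mu I(q)$. Lemma A.2 gives $\rho_K\le1/F_K^*$.

*Lower bound.* Take the minimizer $q$ of Lemma A.2, on directions $y_0,\dots,y_K$. Define
$$z_a=\epsilon\,y_a/N(y_a)+(\epsilon^2,\epsilon^2),\qquad C_b(s,t)=\exp\{-\ell_{y_b}(-\log s,-\log t)\}.$$
For $y_b=(1,\sigma)$, $C_b$ is the Marshall–Olkin copula $\min(s,s^{1-\sigma}t)$, which lies in $\mathcal L$. The case $y_b=(\sigma,1)$ is symmetric.

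We have $R_{C_b}(z_a)=\epsilon\,\ell_{y_b}(y_a)/N(y_a)+O(\epsilon^2)$ and $\ell_{y_b}(y_b)=1$. Every policy satisfies
$$\sum_ap_aR_{C_b}(z_a)\le\mathrm{RR}(p;\mathbf z)\,R_{C_b}(z_b).$$
Averaging over $b$ with weights $q_b$ gives $1+O(\epsilon)\le\mathrm{RR}(p;\mathbf z)\{I(q)+O(\epsilon)\}$, uniformly in $p$. Thus $\rho_K\ge1/F_K^*$.

*Limit.* On $(0,1/2]$, $F_K$ decreases strictly and uniformly to $2-e^k+2k^2$. This function is strictly convex there and is minimized where $e^k=4k$, with value $2(1-k_*)^2$. ∎

**Proof of Theorem 5.3**

The lower bounds are in Examples 1 and 2. For the upper bounds, (6) implies
$$\ell_w(y)\le\max y+\{1-\tau(w)\}\min y.\tag{11}$$

Let $a=a^{\rm RR}$, $b\in\mathcal U$ and $\tau=\tau(z_b)$. Then $\|z_a\|_2\le\|z_b\|_2=m_b\sqrt{1+\tau^2}$. By (5), (11) and Cauchy–Schwarz,
$$Q_{ba}^2\le m_b^2(1+\tau^2)\{1+(1-\tau)^2\}=m_b^2\{2-2\tau(1-\tau)+\tau^2(1-\tau)^2\}\le2m_b^2.$$

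For the regret, write $\omega_a=\tau(w_a)$. Since $D_a^2/\omega_a=u_a(1-u_a)v_a(1-v_a)\le1/16$, we have $D_a\le\sqrt{\omega_a}/4\le(1+\omega_a)/8$. By (11), for all $a,b\in\mathcal U$,
$$Q_{ba}-m_b\le m_a-m_b+D_a(1-\omega_b)\le\Big(m_a+\frac{\omega_a}8\Big)-\Big(m_b+\frac{\omega_b}8\Big)+\frac18.\tag{12}$$
For $a=a^{\rm Reg}$ this is at most $1/8$. Theorem 5.1 completes the proof. ∎

**Proof of Theorem 5.4**

The lower bounds follow from (4) and Example 2.

Let $K=1$ with neither treatment dominated, and put $g_{ba}=Q_{ba}-m_b$. By (12), $g_{01}+g_{10}\le1/4$. If either term is nonpositive, one treatment has zero regret. Otherwise Manski's fractional rule $p_1=g_{10}/(g_{01}+g_{10})$ has regret $g_{01}g_{10}/(g_{01}+g_{10})\le1/16$.

For general $K$, take $q$ in (4) and place mass $q_b$ at the direction $y_b=w_b/\max w_b$. Then
$$\sum_bq_bQ_{ba}-m_a=(\max w_a)\{N(y_a)-1\}.$$
Cauchy–Schwarz gives $\sqrt{w_{a,1}}+\sqrt{w_{a,2}}\le1$. Hence $\max w_a\le\psi(\omega_a)$, where $\psi(t)=(1+\sqrt t)^{-2}$.

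Put $Z_i=N_i-1$ and $\zeta=\nu-1$. Bound the minimum over $a$ in (4) by the $q$-average, and apply (8) with $g_i=\psi Z_i$. The regret expression in (4) is then at most
$$\frac{\zeta(1+\zeta)}4-\sum_{i=1}^2\int_0^1(\psi Z_i)'Z_i'\,dt.\tag{13}$$

Let $\gamma=3-2\sqrt2$, so that $6\gamma-\gamma^2=1$. Let $\xi=\sqrt t/(1+\sqrt t)\in[0,1/2]$ and $G=1-\gamma\xi^2$. Then $t\psi'=-\xi\psi$ and $tG'=-\gamma\xi^2(1-\xi)$. For $Z=Z_i$, expanding both sides verifies
$$(\psi Z)'Z'-\Big(\frac{\psi GZ^2}t\Big)'=\psi\Big\{Z'-\Big(G+\frac\xi2\Big)\frac Zt\Big\}^2+\frac{\psi\xi^2Z^2}{t^2}\Big\{\gamma(2-\xi)-\gamma^2\xi^2-\frac14\Big\}.$$
The last brace decreases in $\xi$ and vanishes at $\xi=1/2$, so the right side is nonnegative. Since $0\le Z(t)\le t$, the boundary term at 0 vanishes, and
$$\int_0^1(\psi Z)'Z'\,dt\ge\frac{(1-\gamma/4)\zeta^2}4.$$
Therefore (13) is at most
$$\frac{\zeta-(1-\gamma/2)\zeta^2}4\le\frac1{16-8\gamma}=\frac1{16\sqrt2-8}.\qquad∎$$

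**Proof of Proposition 5.5**

(i) The risk of treatment $a$ lies in $[m_a,m_a+D_a]$, and $D_a\le\min(m_a,1/4)$. Minimizing $m_a$ gives the deterministic upper bounds.

For stochastic policies, the worst case in favour of $b$ gives link $M$ to $b$ and link $\Pi$ to the rest. So (4) holds over all of $\mathcal A$, with $Q_{ba}$ replaced by $m_a+D_a1\{a\ne b\}$. The regret expression is at most $\sum_aq_a(1-q_a)/4\le K/\{4(K+1)\}$. For the relative risk, the numerator is at most $\mu=\min_a(2-q_a)m_a$. By Jensen's inequality, the denominator is at least
$$\mu\sum_a\frac{q_a}{2-q_a}\ge\frac{\mu}{2-1/(K+1)}.$$

For the lower bounds, give all treatments the margins $(\frac12,\frac12)$ for regret, or $(\epsilon,\epsilon)$ with $\epsilon\to0$ for relative risk. Assign $M$ to a least probable treatment and $\Pi$ to the others.

(ii) Let $(s,t)$ be the survival margins of the chosen treatment and $(s',t')$ those of another, so that $s't'\le st$. Suppose $g=L(s',t')-L(s,t)>0$. By monotonicity, and exchanging the endpoints if necessary, we may assume $s'>s$ and $t'\le t$.

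The Lipschitz property gives $s'\ge s+g$. With $c=(s+t-1)^+$, the Fréchet bounds give $t'\ge g+c$. Hence
$$(s+g)(g+c)\le st\le s(1-s+c).$$
It follows that $g^2\le s(1-g-s)\le(1-g)^2/4$, so $g\le1/3$.

For sharpness we use the example of Klement, Mesiar and Nelsen. With $U$ uniform, the copula of $(U,\,U+\frac13\bmod1)$ equals $1/3$ at $(\frac13,\frac23)$ and $0$ at $(\frac23,\frac13)$. Its transpose reverses these values. ∎

**Proof of Corollary 5.6**

Let $L\in\mathcal L$ be the approximating link at $x$. Each true risk differs from $R_L(\hat z_a(x))$ by at most $\delta+\max_a\|\hat z_a(x)-z_a(x)\|_1$. Apply the guarantees $\rho_K$ and $r_K$ to the menu $\hat{\mathbf z}(x)$, replace its risks by the true ones, and integrate over $x$.

For the converse, take $X\equiv1$. Every menu then arises from log-normal AFT margins with suitable intercepts. The expected assignment vector of any procedure does not depend on the link. It is therefore a single policy $p$, and the claim follows from the definitions of $\rho_K$ and $r_K$. ∎
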